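# Linear structure of unregularized optimal trajectory tracking: a proof by completing the square

Claude

*Autonomous unpublished manuscript*

## Summary

Löber (2016a) found that, for affine control systems satisfying a linearizing assumption, optimal trajectory tracking is governed by linear equations when the regularization parameter vanishes. The state jumps at both ends of the time interval, and the control acquires two delta kicks. His derivation uses matched asymptotic expansions and presupposes that nonlinear boundary layer equations can be solved.

This paper proves the result from one integration by parts and one comparison trajectory. The system is assumed to be controllable, the data to be continuously differentiable, and the weight matrix to be positive semidefinite and definite on the controlled directions. No boundary layer equation is needed, and inside the time interval no growth condition is needed either.

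The kicks are obtained for all uniformly bounded minimizing families, and such families always exist. The original formula for the kick strength is recovered if the coupling matrix is independent of the jumping components. An example shows that this formula can fail otherwise.

## 1 Introduction

The limit of vanishing regularization describes the best tracking performance that a control can approach. Section 1.1 sets up the problem, Section 1.2 recalls the linearizing assumption, and Section 1.3 states the result. Its three parts are proved in Sections 2, 3, and 4. Section 5 relates the proof to earlier work.

### 1.1 Affine control systems

Consider the system

$$
\dot x=R(x)+B(x)u,\qquad x(0)=x_0,\qquad x(T)=x_1, \tag{1}
$$

with state $x\in\mathbb R^n$ and control $u\in\mathbb R^p$. The nonlinearity $R$, the $n\times p$ coupling matrix $B$, and the desired trajectory $x_d$ are continuously differentiable. A pair $(x,u)$ is *admissible* if $x$ is absolutely continuous, $u\in L^2(0,T)$, and Eq. (1) holds. The functional to be minimized is

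$$
J_\epsilon[x,u]=\frac12\int_0^T\Big((x-x_d)^\top S(x-x_d)+\epsilon^2|u|^2\Big)\,dt. \tag{2}
$$

The matrix $S$ is symmetric and positive semidefinite, and $B^\top SB$ is invertible for all $x$. This includes every positive definite $S$ together with a coupling matrix of rank $p$.

A minimizer need not exist. For $\epsilon>0$, we therefore call an admissible pair *almost optimal* if its cost is at most $\inf J_\epsilon+\epsilon^2$. Every minimizer is almost optimal. A family of admissible pairs is *minimizing* if $J_0$ tends to $\inf J_0$ along it, and *bounded* if its states are uniformly bounded.

A *co-state* of a pair is an absolutely continuous solution $\lambda$ of the necessary optimality conditions

$$
\epsilon^2u+B(x)^\top\lambda=0,\qquad -\dot\lambda=D^\top\lambda+S(x-x_d),\qquad D=\nabla_x\big(R(x)+B(x)u\big). \tag{3}
$$

### 1.2 Linearizing assumption

Following Löber (2016a), define

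$$
\Omega=B(B^\top SB)^{-1}B^\top,\quad P=\Omega S,\quad Q=\mathbf 1-P,\quad B^g=(B^\top SB)^{-1}B^\top S.
$$

Multiplying out shows that $P$ and $Q$ are complementary projectors with

$$
B^gB=\mathbf 1,\quad BB^g=P,\quad QB=0,\quad SP=P^\top S=S\Omega S,\quad S=P^\top SP+Q^\top SQ .
$$

The *linearizing assumption* is

$$
\Omega=\text{const},\qquad QR(x)=Ax+b, \tag{4}
$$

with a constant matrix $A=QA$ and a constant vector $b=Qb$. Under this assumption, a curve $x$ with $\dot x\in L^2$ solves the differential equation in (1) for some control if and only if it satisfies the linear *constraint equation*

$$
Q\dot x=Ax+b. \tag{5}
$$

The control is then $u=B^g(x)(\dot x-R(x))$.

Since the terminal state is prescribed, we assume controllability, as does Löber (2016a, Sections 2.4.3 and 4.4.10). We use it in the form

$$
\operatorname{rank}\,(P\,|\,AP\,|\cdots|\,A^{n-1}P)=n. \tag{6}
$$

By Kalman's criterion (Kalman, 1960), Eq. (6) holds if and only if the Gramian

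$$
W(\tau)=\int_0^\tau \exp(At)\,PP^\top\exp(A^\top t)\,dt
$$

is positive definite for every $\tau>0$. Since $W$ increases with $\tau$, its inverse is uniformly bounded for $\tau\ge T/2$.

### 1.3 Optimal trajectory tracking

The *outer equations* for a state $X$ and a co-state $\Lambda$ are linear:

$$
P^\top\Lambda=0,\qquad PX=Px_d-\Omega A^\top\Lambda, \tag{7}
$$

$$
Q\dot X=AX+b,\qquad -\dot\Lambda=Q^\top A^\top\Lambda+Q^\top S(X-x_d), \tag{8}
$$

$$
QX(0)=Qx_0,\qquad QX(T)=Qx_1. \tag{9}
$$

Associated with a solution are a control and a cost,

$$
U=B^g(X)\big(\dot X-R(X)\big),\qquad J_*=\frac12\int_0^T(X-x_d)^\top S(X-x_d)\,dt,
$$

and the two jumps $\Delta_0=X(0)-x_0$ and $\Delta_1=x_1-X(T)$.

Let $d(t)=\min\{t,T-t\}$. The letter $C$ denotes constants which may change from line to line but do not depend on $\epsilon$.

**Main result.** *Let the assumptions of Sections 1.1 and 1.2 hold.*

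**(A)** *The outer equations have exactly one solution, and $\inf J_0=J_*$. Along every minimizing family, $x\to X$ in $L^2$ and $Qx\to QX$ uniformly. A bounded minimizing family exists.*

**(B)** *Almost optimal pairs $(x_\epsilon,u_\epsilon)$ exist and form a minimizing family as $\epsilon\to0$. For small $\epsilon$ and $0<t<T$,*

$$
\min\big\{1,|x_\epsilon(t)-X(t)|^2\big\}\le C\Big(\frac{\epsilon}{d(t)}+\sqrt\epsilon\Big). \tag{10}
$$

*In particular,*

$$
\lim_{\epsilon\to0}x_\epsilon(t)=\begin{cases}x_0,&t=0,\\ X(t),&0<t<T,\\ x_1,&t=T.\end{cases}
$$

*Moreover, $u_\epsilon\to U$ as distributions on $(0,T)$. If the pairs have co-states $\lambda_\epsilon$, then $|\lambda_\epsilon-\Lambda|\le C\sqrt\epsilon$ on $[\sqrt\epsilon,T-\sqrt\epsilon]$. For a bounded family, this holds on all of $[0,T]$.*

**(C)** *Along every bounded minimizing family,*

$$
B(x)u\to B(X)U+\Delta_0\,\delta_0+\Delta_1\,\delta_T \tag{11}
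$$

*when tested against functions in $C^1([0,T])$. If $B(x)=B(Qx)$ for all $x$, then in the same sense*

$$
u\to U+B^g(x_0)\Delta_0\,\delta_0+B^g(x_1)\Delta_1\,\delta_T. \tag{12}
$$

*Almost optimal pairs are bounded for small $\epsilon$ if $|B(x)|\le c(Qx)(1+|Px|^2)$ with a continuous function $c$. This is the case, in particular, if $B(x)=B(Qx)$.*

Here $\delta_0$ and $\delta_T$ have mass one on $[0,T]$. Löber writes $2\delta$ instead, because he counts only half of a delta function located at an end point.

The statement is the one reached in Löber (2016a, Sections 4.4.7–4.4.9), with one necessary correction. There, Eq. (12) is given without any condition on $B$, and Example 2 below shows that a condition is needed.

## 2 Outer equations

Section 2.1 shows that the cost exceeds $J_*$ by a sum of squares. Section 2.2 constructs a trajectory for which this excess is small.

### 2.1 Completing the square

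Multiplying the second equation in (7) by $S$ gives $0=P^\top A^\top\Lambda+P^\top S(X-x_d)$. Adding this to the second equation in (8) yields

$$
-\dot\Lambda=A^\top\Lambda+S(X-x_d). \tag{13}
$$

Let $e$ be absolutely continuous with

$$
Q\dot e=Ae,\qquad Qe(0)=Qe(T)=0. \tag{14}
$$

Since $\Lambda^\top=\Lambda^\top Q$, we have $\Lambda^\top\dot e=\Lambda^\top Ae$. Equation (13) then gives $\frac{d}{dt}(\Lambda^\top e)=-(X-x_d)^\top Se$. The product $\Lambda^\top e$ vanishes at both ends, so

$$
\int_0^T(X-x_d)^\top Se\,dt=0. \tag{15}
$$

This orthogonality settles the solvability of the outer equations. After $PX$ is eliminated by Eq. (7), Eq. (8) is a linear differential equation for $(QX,\Lambda)$ in $\operatorname{ran}Q\times\operatorname{ran}Q^\top$. With $QX(0)=Qx_0$ fixed, the map $\Lambda(0)\mapsto QX(T)$ is affine between two spaces of dimension $n-p$. It suffices to show that its linear part is injective.

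Suppose therefore that $x_d$, $b$, $Qx_0$, and $Qx_1$ vanish. Then $e=X$ satisfies Eq. (14), and Eq. (15) forces $SX=0$. By Eq. (13), $\Lambda(t)=\exp(A^\top(T-t))\Lambda(T)$. Now $P^\top\Lambda=0$ gives $\Lambda(T)^\top W(T)\Lambda(T)=0$, and hence $\Lambda=0$. Thus the outer equations have exactly one solution. It is continuously differentiable because $x_d$ is.

For any admissible pair, the deviation $e=x-X$ satisfies Eq. (14). Expanding the square in Eq. (2) and using Eq. (15) leads to the identity on which the proof rests:

$$
J_\epsilon[x,u]=J_*+\tfrac12E_{[0,T]},\qquad E_I=\int_I\big(e^\top Se+\epsilon^2|u|^2\big)\,dt. \tag{16}
$$

Because $S$ is positive definite on $\operatorname{ran}P$, we have $|Pe|^2\le C\,e^\top Se$. Solving $Q\dot e=AQe+APe$ from the nearer end of the time interval and applying the Cauchy–Schwarz inequality gives

$$
|Qe(t)|^2\le C\,d(t)\,E_{[0,T]},\qquad \|e\|_{L^2}^2\le C\,E_{[0,T]}. \tag{17}
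$$

Equations (16) and (17) hold for all $\epsilon\ge0$.

### 2.2 A comparison trajectory

Let $I=[s,T-s]$ with $0\le s\le T/4$, and let $0<\epsilon\le T/4$. Let $v$ and $w$ range over a fixed bounded subset of $\mathbb R^n$. We construct a solution of Eq. (5) on $I$ whose deviation from $X$ starts at $v$ and ends at $w$.

Let $h$ be the piecewise linear function which falls from $Pv$ to zero on $[s,s+\epsilon]$, stays at zero, and rises to $Pw$ on $[T-s-\epsilon,T-s]$. Next, solve the linear steering problem

$$
\dot y=Ay+Ah+Pf,\qquad y(s)=Qv,\qquad y(T-s)=Qw.
$$

Variation of constants shows that a solution is provided by

$$
f(t)=P^\top\exp\!\big(A^\top(T-s-t)\big)\,W(T-2s)^{-1}r,
$$

$$
r=Qw-\exp\!\big(A(T-2s)\big)Qv-\int_I\exp\!\big(A(T-s-t)\big)Ah(t)\,dt .
$$

Since $\int_I|h|\,dt\le C\epsilon$, it satisfies $|f|+|y|\le C(|Qv|+|Qw|+\epsilon)$.

The sum $z=h+y$ has the end values $v$ and $w$, and $Q\dot z=Az$. Hence $X+z$ solves the constraint equation. This trajectory remains in a fixed bounded set, so its control obeys $|u|\le C(1+|\dot h|)$. Each ramp has length $\epsilon$, and the slopes are $|Pv|/\epsilon$ and $|Pw|/\epsilon$. The comparison trajectory therefore satisfies

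$$
E_I\le C\big(\epsilon|Pv|^2+\epsilon|Pw|^2+|Qv|^2+|Qw|^2+\epsilon^2\big), \tag{18}
$$

with $C$ independent of $s$.

Now choose $s=0$, $v=-\Delta_0$, and $w=\Delta_1$. Then $Qv=Qw=0$, and we obtain a bounded family of admissible pairs with $E_{[0,T]}\le C\epsilon$. Outside the two ramps, its state is $X+O(\epsilon)$ and its control is $U+O(\epsilon)$. By Eq. (16),

$$
J_*\le\inf J_0\le\inf J_\epsilon\le J_*+C\epsilon. \tag{19}
$$

Thus $\inf J_0=J_*$, and the family just constructed is minimizing. Equations (16) and (17) with $\epsilon=0$ give the convergence of every minimizing family. *This proves part (A).*

## 3 State and co-state for $\epsilon\to0$

Throughout this section, $(x,u)$ is almost optimal and $\sqrt\epsilon\le\min\{1,T/4\}$. Such pairs exist and form a minimizing family by Eq. (19). Equations (16), (17), and (19) give

$$
\|e\|_{L^2}^2\le C\epsilon,\qquad \|u\|_{L^2}^2\le C/\epsilon,\qquad |Qe(t)|^2\le C\epsilon\,d(t). \tag{20}
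$$

Section 3.1 obtains pointwise convergence by using the comparison trajectory a second time. Section 3.2 deduces the convergence of control and co-state.

### 3.1 Pointwise convergence of the state

Fix $\sigma\in[\epsilon,\sqrt\epsilon]$, so that $\epsilon\le\sigma\le\epsilon/\sigma\le1$. By the first bound in (20), there is a time $s\in[0,\sigma]$ with

$$
|Pe(s)|^2+|Pe(T-s)|^2\le C\epsilon/\sigma .
$$

By the third bound, $|Qe|^2\le C\epsilon\sigma\le C\epsilon^2/\sigma$ at the same two times.

On $I=[s,T-s]$, replace $x$ by the comparison trajectory with $v=e(s)$ and $w=e(T-s)$. The new pair is admissible, so the replacement lowers the cost by at most $\epsilon^2$. Equations (16) and (18) imply that the original pair satisfies

$$
E_I\le C\epsilon^2/\sigma. \tag{21}
$$

Consider the absolutely continuous function $\phi=\min\{1,|Pe|^2\}$. Where $|Pe|<1$, the state lies in a fixed bounded set, and $|\dot e|\le C(1+|u|)$. Elsewhere, $\dot\phi=0$ almost everywhere. Consequently,

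$$
|\dot\phi|\le C|Pe|(1+|u|)\le\frac C\epsilon\big(e^\top Se+\epsilon^2|u|^2+\epsilon^2\big).
$$

Integrating from $s$ and using Eq. (21) gives $\phi\le C\epsilon/\sigma$ on $I$. Together with the bound on $Qe$, this means

$$
\min\{1,|e|^2\}\le C\epsilon/\sigma\quad\text{on } I\supset[\sigma,T-\sigma]. \tag{22}
$$

If $d(t)\ge\epsilon$, the choice $\sigma=\min\{d(t),\sqrt\epsilon\}$ yields Eq. (10). If $d(t)<\epsilon$, Eq. (10) is trivial.

### 3.2 Control and co-state inside the time interval

Take $\sigma=\sqrt\epsilon$ and the corresponding interval $I$. For small $\epsilon$, Eqs. (21) and (22) show that $|e|\le1$ on $I$ and $\|u\|_{L^2(I)}\le C\epsilon^{-1/4}$.

Subtracting the state equations for $x$ and $X$ and multiplying by $B^g(X)$ gives

$$
u-U=B^g(X)\dot e+O\big(|e|(1+|u|)\big)\quad\text{on } I.
$$

Let $\varphi$ be a test function with compact support in $(0,T)$. For small $\epsilon$, its support lies in $I$. Integrating the first term by parts yields

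$$
\Big|\int_0^T\varphi^\top(u-U)\,dt\Big|\le C_\varphi\|e\|_{L^2}\big(1+\|u\|_{L^2(I)}\big)\le C_\varphi\,\epsilon^{1/4}.
$$

Now let $\lambda$ be a co-state, and put $\mu=\lambda-\Lambda$. Differentiating $Q(R(x)+B(x)u)=Ax+b$ with respect to $x$ gives $QD=A$. Equations (3), (7), and (13) therefore imply

$$
P^\top\mu=-\epsilon^2B^g(x)^\top u,\qquad -\dot\mu=A^\top\mu+\big(Se+D^\top P^\top\mu\big).
$$

On $I$, we have $|P^\top\mu|\le C\epsilon^2|u|$ and $|D|\le C(1+|u|)$. By Eq. (20), the term in parentheses has $L^1(I)$ norm at most $C\sqrt\epsilon$. Hence

$$
\mu(t)=\exp\!\big(A^\top(T-s-t)\big)\,\mu(T-s)+O(\sqrt\epsilon)\quad\text{on } I. \tag{23}
$$

Apply $P^\top$, square, and integrate over $I$. Since $\|P^\top\mu\|_{L^2(I)}^2\le C\epsilon^3$, the result is

$$
\mu(T-s)^\top W(T-2s)\,\mu(T-s)\le C\epsilon .
$$

Thus $|\mu(T-s)|\le C\sqrt\epsilon$, and Eq. (23) extends this bound to $I$. The estimate for $\mu$ used only Eq. (20) and the boundedness of $x$ on $I$. For a bounded family, it therefore applies with $s=0$. *This proves part (B).*

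## 4 Control solution at the end points

Section 4.1 obtains the kicks from the chain rule, and Section 4.2 proves the criterion for boundedness. Two examples follow in Section 4.3.

### 4.1 Delta kicks

Consider a bounded minimizing family. By part (A), $F(x)\to F(X)$ in $L^1$ for every continuous function $F$. For any continuously differentiable map $G$ on $\mathbb R^n$, the state equation gives

$$
\nabla G(x)B(x)u=\frac{d}{dt}G(x)-\nabla G(x)R(x).
$$

The same identity holds for $(X,U)$. Subtract the two, multiply by a test function in $C^1([0,T])$, and integrate by parts. On the right hand side, the integrals tend to zero and only the boundary terms remain:

$$
\nabla G(x)B(x)u\to\nabla G(X)B(X)U+\big(G(X(0))-G(x_0)\big)\delta_0+\big(G(x_1)-G(X(T))\big)\delta_T. \tag{24}
$$

The choice $G(x)=x$ is Eq. (11).

If $B(x)=B(Qx)$, choose $G(x)=B^g(Qx)\,x$. Because $QB=0$, this map satisfies $\nabla G\,B=\mathbf 1$. By Eq. (9), the two coefficients in Eq. (24) are $B^g(x_0)\Delta_0$ and $B^g(x_1)\Delta_1$. This is Eq. (12).

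### 4.2 Boundedness of almost optimal states

Suppose that $|B(x)|\le c(Qx)(1+|Px|^2)$, and let $(x,u)$ be almost optimal. By Eq. (20), $Qx$ is uniformly bounded, so $|B(x)|\le C(1+|Pe|^2)$.

For $L>0$, put $\psi=\min\{L,\log(1+|Pe|^2)\}$. The state equation gives, almost everywhere,

$$
|\dot\psi|\le C_L|Pe|+C|Pe||u|,
$$

where only $C_L$ depends on $L$. Integrating and using Eq. (20) yields $\psi\le C_0+C_L\sqrt\epsilon$, with $C_0$ independent of $L$ and $\epsilon$. Choose $L=C_0+1$. For small $\epsilon$, we then have $\psi<L$ throughout $[0,T]$, and so $Pe$ is uniformly bounded. *This completes the proof of part (C).*

### 4.3 Examples

**Example 1 (Two-dimensional dynamical systems).** Mechanical systems in one spatial dimension and the activator-controlled FitzHugh-Nagumo model have the form

$$
\dot\xi=a_0+a_1\xi+a_2\eta,\qquad \dot\eta=\rho(\xi,\eta)+g(\xi,\eta)u,
$$

with $a_2\ne0$ and $g$ nowhere zero. Let $S=\operatorname{diag}(s_1,s_2)$ be positive definite. Then Eqs. (4) and (6) hold with $P=\operatorname{diag}(0,1)$. For $X=(\xi_O,\eta_O)^\top$ and $\Lambda=(\ell,0)^\top$, the outer equations read

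$$
\eta_O=\eta_d-\frac{a_2}{s_2}\ell,\qquad \dot\xi_O=a_0+a_1\xi_O+a_2\eta_O,\qquad -\dot\ell=a_1\ell+s_1(\xi_O-\xi_d),
$$

with $\xi_O$ prescribed at both ends. Neither $\rho$ nor $g$ appears.

The function $G=\int_0^\eta d\eta'/g(\xi,\eta')$ satisfies $\nabla G\,B=1$. By Eq. (24), the initial kick of the control along any bounded minimizing family has strength

$$
\int_{\eta_0}^{\eta_O(0)}\frac{d\eta}{g(\xi_0,\eta)} .
$$

**Example 2 (Coupling which varies across the jump).** Let $n=p=1$, $S=1$, $R=0$, and $B(x)=\exp(-x)$. Choose $x_d=0$, $x_0=1$, and $x_1=0$. Then $X=U=0$.

Since $u=\frac{d}{dt}\exp(x)$, every admissible control has $\int_0^Tu\,dt=1-\exp(1)$. The right hand side of Eq. (12) has total mass $-\exp(1)$. Thus Eq. (12) is false for general $B$, and Eqs. (11) and (24) take its place.

## 5 Conclusions

### 5.1 Comparison with the perturbation expansion

The outer equations, the jumps, and the kicks are due to Löber (2016a,b). His route rearranges the necessary optimality conditions, classifies the scalings of the boundary layers at either end, and matches inner with outer solutions. The existence of the inner solutions is assumed, and error estimates are left open (Löber, 2016a, Section 4.5.1).

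Identity (16) removes these steps. It shows that any sufficiently cheap transition between the boundary data and $X$ will serve, so a straight ramp can replace the true boundary layer. The boundedness required in part (C) is implicit in the matched expansion, whose composite solutions are bounded by construction.

The shape of the boundary layers for $\epsilon>0$ is not determined here. The convergence of the optimal controls is proved in the sense of distributions.

### 5.2 Related methods

The individual tools are classical.

- Treating the directly controlled components $Px$ as new controls goes back to the transformations of Kelley (1964) and Goh (1966). It also underlies the derived problems of Gurman (2013).
- Verifying optimality by integrating a co-state by parts is the standard sufficiency argument for convex problems (Mangasarian, 1966).
- The step in Section 3.1 of choosing two good times and replacing the trajectory between them is taken from turnpike theory. The closest version is that of Esteve-Yagüe et al. (2022), who treat long time intervals, steady targets, and globally Lipschitz dynamics.
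- The estimate for $\dot\phi$ is the Modica–Mortola inequality (Modica, 1987).

For linear systems, the limit $\epsilon\to0$ is known as cheap control (Jameson and O'Malley, 1975). Guerra and Sarychev (2009) prove convergence of the infima for general affine control systems, and they describe the end point jumps of generalized minimizers in the linear-quadratic case. Fliess et al. (2026) discuss the loss of boundary conditions and the resulting impulses for the double integrator by means of flatness.

The contribution of the present paper is to combine these tools into a short and complete proof for the nonlinear class defined by Eq. (4), together with the corrected kick strength.
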